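# Broadcast Regulation of Virtual Power Plants: Near-Logarithmic Dependence on Conditioning for a Fixed Number of Monitored Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how accurately distributed energy resources (DERs) can follow the moving optimizer of a regularized dispatch problem when the aggregator can only broadcast messages and measure the feeder. The bound of Dall'Anese et al. multiplies the optimizer drift $\sigma$ by at least order $\kappa^2$, where $\kappa$ is the network gain divided by the geometric mean of the two regularization parameters. Primal-dual extrapolation lowers this factor to order $\kappa$ for a constant network matrix. A controller based on damped cutting-plane probes is shown to attain $O(\log\kappa\,(\log\log\kappa)^2)$ for a fixed number of monitored nodes, any number of DERs, and possibly nonsmooth convex costs. The guarantee covers every dispatched setpoint. It requires known bounds on drifts and errors, and it contains additional terms for the drift of loads, sensitivities, and operating regions. No deterministic broadcast controller can dispense with such terms. With at least two monitored nodes and a measurement error bound of at least $\sigma/\kappa$, every such controller also incurs a worst-case factor $\Omega(\log\kappa/\log\log\kappa)$.**

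Virtual power plants, optimization with feedback, cutting-plane methods, lower bounds.

## I. Introduction

A distribution feeder acts as a virtual power plant when its DERs jointly follow a power request at the substation and keep voltages within limits. Dall'Anese, Guggilam, Simonetto, Chen, and Dhople [1] cast this task as the tracking of a saddle point with primal and dual regularization parameters $\nu$ and $\epsilon$. In their distributed architecture, the aggregator measures $M$ voltages and the feeder-head power and then broadcasts prices. Costs and operating regions stay with the DERs.

Let $G$ bound the network sensitivities and let $\kappa=2G/\sqrt{\nu\epsilon}$. Theorem 1 of [1] bounds the asymptotic tracking error by $(\alpha e+\sigma)/(1-\rho(\alpha))$. Here $\alpha$ is the stepsize, $\rho(\alpha)$ a contraction factor, $e$ a measurement error, and $\sigma$ the drift of the saddle point per time slot. For every admissible stepsize, the coefficient of $\sigma$ is at least $5\kappa^2$. This is costly because $\nu$ and $\epsilon$ must be small for the regularized problem to represent the original one.

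For fixed $M$, this paper replaces $\kappa^2$ by $(\log\kappa)^{1+o(1)}$, at the price of terms that measure the drift of the feeder. The starting point is that only $2M+2$ prices are involved, so cutting planes can locate them in logarithmically many queries. The obstacle is that each query must be dispatched to the feeder. A trial price at distance $R$ from the optimal one can move the DERs by $\kappa R$, which cancels the gain. Damping the response prevents this, but it magnifies the measurement error.

The proposed controller resolves the conflict in two ways. It increases the amplitude of a probe only after a measurement has certified the increase. When certification fails, it uses the same measurement as a cut that preserves a point between the optimal price and the current reference price.

Later analyses of the controller in [1] cover general convex problems [2] and decision-dependent distributions [3]. Their bounds remain polynomial in the inverse regularization parameters. The Chambolle–Pock method [4], [5], of which an online version appears in [6], gives order $\kappa\sigma$ for a constant network matrix. This is the best dependence on $\kappa$ that we know for this architecture, and it is recorded below as a benchmark. Madden, Becker, and Dall'Anese [7] prove square-root condition-number bounds for first-order tracking, with a lower bound in infinite dimension. Their idea of freezing the problem for several slots is used here. Their method, however, queries the frozen problem at points that are not counted in the tracking error.

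One-way price coordination is studied in [8]. Pricing that keeps every iterate feasible is developed in [9]. Dual cutting planes for problems with few constraints appear in, e.g., [10], where the size of the trial responses is not an issue. The present algorithm uses the center-of-gravity method [11], [12] and accuracy certificates [13], [14], and each probe has the form of a conditional-gradient step. The new element is the rule that keeps all probes near the optimizer while tolerating measurement errors of the same order. The logarithmic lower bound adapts round elimination [15] and the curve-intersection problem of [16], [17] to a slowly moving optimizer.

Section II describes the model. Section III presents the controller and its guarantee, Section IV gives the lower bounds, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Feeder Model

At slot $k\in\mathbb N$, DER $i$ has a nonempty compact convex operating region in the plane of active and reactive powers, and a continuous convex cost on that region.[^1] A linearized power-flow model expresses the $M$ monitored voltages and the feeder-head power as an affine function $y^k$ of the DER powers. These outputs should lie between limits $y^k_{\min}$ and $y^k_{\max}$, which include the band around the requested power. A limit that is switched off is represented by a value that cannot be reached.

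[^1]: The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathrm{proj}$ the Euclidean projection. The positive part $[\cdot]_+$, minima, and inequalities act entrywise on vectors. The all-ones vector is $\mathbf 1$, and $[D]=\{1,\dots,D\}$.

### B. Scaled Variables

Let $x$ be the vector of DER powers multiplied by $\sqrt\nu$. Let $d\in\mathbb R^m_+$, with $m=2M+2$, be the vector of multipliers multiplied by $\sqrt\epsilon$. The network constraints become $A^kx+b^k\le r^k$, where

$$A^kx+b^k=\frac1{\sqrt\epsilon}\begin{bmatrix}y^k\\-y^k\end{bmatrix},\qquad r^k=\frac1{\sqrt\epsilon}\begin{bmatrix}y^k_{\max}\\-y^k_{\min}\end{bmatrix}.$$

In these variables, the total cost is $f^k(x)=\sum_if_i^k(x_i)$ and the operating region is $\mathcal Y^k=\prod_i\mathcal Y_i^k$. Throughout, $\kappa\ge1$ is a bound on $\|A^k\|$. With the constant $G$ of [1], one may take $\kappa=\max\{1,2G/\sqrt{\nu\epsilon}\}$.

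## III. Regulation by Damped Probing

### A. Problem Formulation

The regularized Lagrangian of [1] reads

$$\mathcal L^k(x,d)=f^k(x)+\tfrac12\|x\|^2+\langle d,A^kx+b^k-r^k\rangle-\tfrac12\|d\|^2. \tag{1}$$

It has a unique saddle point $z^{*,k}=(x^{*,k},d^{*,k})$ on $\mathcal Y^k\times\mathbb R^m_+$, and $d^{*,k}=[A^kx^{*,k}+b^k-r^k]_+$.

A *broadcast controller* is any deterministic rule with the following information pattern.

- During slot $k$, setpoints $u^k$ are in force. The aggregator obtains $r^k$ and a measurement $\hat y^k$ of $A^ku^k+b^k$.
- The aggregator broadcasts an arbitrary message and selects a multiplier estimate $d^{k+1}$.
- DER $i$ learns $(f_i^k,\mathcal Y_i^k)$ and selects $u_i^{k+1}\in\mathcal Y_i^k$.

All parties know the current $A^k$ and the bounds stated below, and they may remember the past. None observes $b^k$. The distributed implementation in [1] has this pattern. It also lets DERs measure their own outputs, which adds no information in the instances of Section IV, where outputs equal setpoints.

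The goal is to keep $z^k=(u^k,d^k)$ close to $z^{*,k}$ under three assumptions, each holding for all $k$.

*Assumption 1.* $\|z^{*,k+1}-z^{*,k}\|\le\sigma$. □

*Assumption 2.* $\|\hat y^k-A^ku^k-b^k\|\le e$. □

*Assumption 3.* The loads satisfy $\|b^{k+1}-b^k\|\le\delta_1$. Moreover, there are $\delta_A,\delta_Y\ge0$ with $\delta_A+\kappa\delta_Y\le\delta_2$ such that $\|(A^{k+1}-A^k)x\|\le\delta_A$ for all $x\in\bigcup_l\mathcal Y^l$, and every point of $\mathcal Y^k$ is within $\delta_Y$ of $\mathcal Y^{k+1}$. □

Assumption 2 is Assumption 4 of [1] in scaled units. It covers sensor, linearization, and actuation errors. The constants of Assumption 3 do not appear in [1], and Theorem 3 explains why they are needed. Costs and power requests are restricted only through $\sigma$. Neither smoothness of the costs nor feasibility of the network constraints is assumed.

### B. Proposed Algorithm

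Define

$$H=2m\kappa,\quad J=1+\lceil\log_2\log_2(2H)\rceil,\quad T=\lceil3m\ln(128H^2)\rceil,\quad n=1+2J^2T, \tag{2}$$

$$\eta=e+\delta_1+n\delta_2,\qquad R_\infty=\max\{2n\sigma,\ 384\eta\}. \tag{3}$$

Time is divided into epochs of $n$ slots. An epoch starts at a time $k_0\in n\mathbb N$ with a base point $\bar x\in\mathcal Y^{k_0}$, a multiplier $\bar d\ge0$, and a radius $R>0$. Each party stores its data from slot $k_0$, written below without a time index. The *response* to a price $d$ is

$$x(d)=\arg\min_{x\in\mathcal Y}\ f(x)+\tfrac12\|x\|^2+\langle d,Ax\rangle .$$

It separates into one two-dimensional problem per DER.

To *dispatch* $v\in\mathcal Y$ in slot $k$ means to set $u^k=\mathrm{proj}_{\mathcal Y^{k-1}}(v)$. A *probe* $(d,\theta)$, with $0<\theta\le1$, dispatches $\bar x$ in one slot and

$$v=\bar x+\theta\,(x(d)-\bar x) \tag{4}$$

in the next. Its outcome $\Delta\hat y$ is the second measurement minus the first. The aggregator reports $d^k=\bar d$ for $k_0<k\le k_0+n$.

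**One Epoch of Regulation by Damped Probing**

**[S1]** Dispatch $\bar x$ and record the measurement $\hat y_0$. Set

$$\tilde r=\min\{r,\ \hat y_0+(\kappa+1)R\mathbf 1\},\qquad \mathcal B=\{d\ge0:\|d-\bar d\|\le R\}.$$

Initialize the reference price $d^\circ=\bar d$ and the level $\vartheta=1/H$.

**[S2]** Start a *stage* with $\mathcal P_1=\mathcal B$. For $t=1,\dots,T$, perform [S2a]–[S2c].

**[S2a]** Let $d_t$ be the centroid of $\mathcal P_t$, and set $\theta=1/H$.

**[S2b]** Apply the probe $(d_t,\theta)$ and form

$$g=d_t-(\hat y_0-\tilde r)-\Delta\hat y/\theta. \tag{5}$$

- If $\theta=\vartheta$, call $t$ *fine*.
- If $\theta<\vartheta$ and $\langle g,d_t-d^\circ\rangle\ge R^2/(\theta\vartheta)$, call $t$ *coarse*.
- Otherwise, replace $\theta$ by $\min\{\vartheta,\sqrt{2\theta\vartheta}\}$ and repeat [S2b].

**[S2c]** Set $g_t=g$ and $\mathcal P_{t+1}=\{d\in\mathcal P_t:\langle g_t,d_t-d\rangle\ge0\}$.

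**[S3a]** Choose a probability vector $w$ minimizing $\max_{d\in\mathcal B}\sum_tw_t\langle g_t,d_t-d\rangle$. Replace $d^\circ$ by

$$\sum_{t\text{ fine}}w_td_t\Big/\sum_{t\text{ fine}}w_t .$$

**[S3b]** If $\vartheta<1$, replace $\vartheta$ by $\min\{1,\sqrt{8\vartheta}\}$ and return to [S2].

**[S4]** Dispatch $\bar x$ in any remaining slots. At time $k_0+n$, set

$$\bar x\leftarrow\mathrm{proj}_{\mathcal Y^{k_0+n}}(x(d^\circ)),\qquad \bar d\leftarrow d^\circ,\qquad R\leftarrow(R+R_\infty)/2 .$$

Each broadcast consists of a price vector and an amplitude. The DERs send no messages.

### C. Convergence of Algorithm

The following lemma shows that one epoch halves the error bound for the stored problem, and that no probe strays far from its solution.

*Lemma 1:* Let Assumptions 2 and 3 hold, and write $z^*=z^{*,k_0}$. Suppose that $\|(\bar x,\bar d)-z^*\|\le R$ and $R\ge384\eta$. Then [S1]–[S3] are well defined and take at most $n$ slots. Every dispatched point $v$ and the final reference price $d^\circ$ satisfy

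$$\|(v,\bar d)-z^*\|\le4R,\qquad \|(x(d^\circ),d^\circ)-z^*\|\le R/2. \tag{6}$$

□

The main result follows by chaining the epochs.

*Theorem 1:* Let Assumptions 1–3 hold. Start the algorithm with a positive radius $R_0\ge\max\{R_\infty,\|(\bar x,\bar d)-z^{*,0}\|\}$. Then, for every $k\ge1$,

$$\|z^k-z^{*,k}\|\le4R_0\,2^{-\lfloor(k-1)/n\rfloor}+4R_\infty+n\sigma. \tag{7}$$

In particular,

$$\limsup_{k\to\infty}\|z^k-z^{*,k}\|\le9n\sigma+1536\,(e+\delta_1+n\delta_2), \tag{8}$$

where $n=O\big(m\log(2m\kappa)\,(\log\log(2m\kappa))^2\big)$. □

Measurement error and load drift enter (8) with an absolute constant. The number of DERs and the regularization parameters affect the coefficients only through $\log\kappa$. The transient halves every $n$ slots.

For comparison, let $\mu=\min\{\nu,\epsilon\}$. The contraction factor in [1] satisfies $\rho(\alpha)^2\ge1-2\alpha\mu+20\alpha^2G^2$. With $\kappa=2G/\sqrt{\nu\epsilon}$ and $\chi=\max\{\nu,\epsilon\}/\mu$, this gives

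$$\frac1{1-\rho(\alpha)}\ge\frac{20G^2}{\mu^2}=5\kappa^2\chi .$$

The bound in [1] uses unscaled variables. In those variables, the coefficient of the drift in (8) is at most $9n\sqrt\chi$.

A stronger benchmark follows from the standard analysis of the Chambolle–Pock method [4], [5]. No novelty is claimed for it.

*Proposition 1:* If $A^k$ is constant and Assumptions 1 and 2 hold, a broadcast controller achieves $\limsup_k\|z^k-z^{*,k}\|\le3e+7\kappa\sigma$. □

*Remark 1 (scope of the improvement).* Theorem 1 improves the order of growth in $\kappa$ when $M$ is fixed and $\delta_1+n\delta_2$ is small compared with $\kappa\sigma$. Its constants are not optimized, so Proposition 1 can be better for moderate $\kappa$ or large $M$. As in [1], the guarantee concerns setpoints and multipliers. Scaled outputs may deviate from their optimal values by up to $\kappa$ times the bound.

*Remark 2 (computation).* The local responses, centroids, and weights are assumed to be computed exactly. The size of the aggregator's problems depends on $m$ and $\log\kappa$ only, but exact centroids are expensive when $m$ is large.

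## IV. Worst-Case Instances

Two families of instances limit all broadcast controllers, including those that encode messages in the power injections. Both have a constant network matrix, linear costs, and feasible constraints, so they satisfy the assumptions of [1]. Their sensitivity matrices are synthetic and do not come from a particular feeder.

### A. Test Case 1

In the first family, the feeder does not change. Only the costs and the requested power vary, and the number of DERs grows with $\kappa$.

*Theorem 2:* There is an absolute constant $\kappa_0$ with the following property. Let $M\ge2$, $\kappa\ge\kappa_0$, $\sigma>0$, and $e\ge\sigma/\kappa$. For every broadcast controller, some instance satisfying Assumptions 1–3 with $\delta_1=\delta_2=0$ has

$$\limsup_{k\to\infty}\|u^k-x^{*,k}\|\ge\frac{\sigma\ln\kappa}{40\ln\ln\kappa}. \tag{9}$$

□

### B. Test Case 2

The second family shows that, without a restriction such as Assumption 3, no controller improves on the order $\kappa\sigma$.

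*Theorem 3:* Let $\kappa\ge2$. For every broadcast controller, some instance with two DERs satisfying Assumptions 1–3 has

$$\limsup_{k\to\infty}\|u^k-x^{*,k}\|\ge\tfrac1{10}\big(e+\min\{\kappa\sigma,\delta_1,\delta_2\}\big). \tag{10}$$

□

Let $\mathcal E$ be the infimum, over broadcast controllers given a bound on the initial error, of the worst-case value of $\limsup_k\|z^k-z^{*,k}\|$ under Assumptions 1–3. The number of DERs is unrestricted. Combining (8)–(10) determines $\mathcal E$ up to a factor $O((\log\log\kappa)^3)$ when the feeder drifts slowly.

*Corollary 1:* Fix $M\ge2$. Suppose that $\kappa\ge\kappa_0$, $e\ge\sigma/\kappa>0$, $\delta_1\le e+\sigma$, and $\delta_2\le\sigma$. Then

$$c\Big(e+\sigma\frac{\ln\kappa}{\ln\ln\kappa}\Big)\le\mathcal E\le C\big(e+\sigma\ln\kappa\,(\ln\ln\kappa)^2\big),$$

where $c>0$ is absolute and $C$ depends only on $M$. □

## V. Concluding Remarks

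For a fixed number of monitored nodes and a slowly drifting feeder, broadcast regulation does not need a polynomial dependence on the conditioning. Damped probes reduce the coefficient of the optimizer drift to $(\log\kappa)^{1+o(1)}$. Under the conditions of Corollary 1, no deterministic broadcast controller can lower the exponent of the logarithm.

The optimal dependence on $M$ and the exact power of $\log\log\kappa$ remain open. It is also open whether the same guarantee is attainable without prior bounds on the drifts and errors.

## Appendix

### A. Proof of Lemma 1

Divide $x,d,b,r$ and the measurements by $R$, and the costs by $R^2$. This allows us to assume $R=1$ and $\eta\le1/384$. The set $\mathcal B$ is a convex body of diameter at most $2$ that contains $d^*$.

*Number of slots.* The successive levels and, at a fixed level, the successive amplitudes are

$$\vartheta_j=\min\{1,\ 8(8H)^{-2^{-j}}\},\qquad \theta_j=\min\{\vartheta,\ 2\vartheta(2\vartheta H)^{-2^{-j}}\},\qquad j\ge0 .$$

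Both reach their caps once $2^j\ge\log_2(2H)$. There are thus at most $J$ stages, each with $T$ cuts and at most $J$ probes per cut. Including [S1], at most $1+2J^2T=n$ slots are used.

*Measurements.* Suppose $v\in\mathcal Y$ is dispatched in a slot $k$ of the epoch. Then $\|u^k-v\|\le n\delta_Y$ and $\|(A^k-A)u^k\|\le n\delta_A$, so $\|\hat y^k-Av-b^k\|\le e+n\delta_2$. Step [S1] uses slot $k_0+1$, and a probe uses consecutive slots. Therefore

$$\|\hat y_0-A\bar x-b\|\le\eta,\qquad \|\Delta\hat y-\theta A(x(d)-\bar x)\|\le2\eta. \tag{11}$$

It follows that $\|\hat y_0-Ax^*-b\|\le\kappa+1$. If $\tilde r_j<r_j$, then $(Ax^*+b)_j\le\tilde r_j$. Hence $[Ax^*+b-\tilde r]_+=d^*$, and replacing $r$ by $\tilde r$ leaves the saddle point unchanged. Let $\mathcal L$ denote the stored Lagrangian after this replacement.

*The dual function.* The function $\phi(d)=-\min_{x\in\mathcal Y}\mathcal L(x,d)$ is convex and differentiable, with

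$$\nabla\phi(d)=d-(Ax(d)+b-\tilde r).$$

We have $x(d^*)=x^*$. Since proximal maps are nonexpansive, $x(\cdot)$ is $\kappa$-Lipschitz.

Write $\Gamma(d)=\phi(d)-\phi(d^*)$. For $d\ge0$, strong concavity and strong convexity of $\mathcal L$ give

$$\begin{aligned}\Gamma(d)&=[\mathcal L(x^*,d^*)-\mathcal L(x^*,d)]+[\mathcal L(x^*,d)-\mathcal L(x(d),d)]\\&\ge\tfrac12\|d-d^*\|^2+\tfrac12\|x(d)-x^*\|^2 .\end{aligned}\tag{12}$$

The entries of $\nabla\phi(d^*)=[\tilde r-Ax^*-b]_+$ lie in $[0,2\kappa+2]$. Since $m\ge2$ and $\kappa\ge1$, every $d\in\mathcal B$ satisfies

$$\|\nabla\phi(d)\|\le2(1+\kappa^2)+\sqrt m\,(2\kappa+2)\le H^2-H .$$

In particular, $\Gamma(\bar d)\le\langle\nabla\phi(\bar d),\bar d-d^*\rangle\le H^2$.

By (11), the vector (5) satisfies $\|g-\nabla\phi(d_t)\|\le3\eta/\theta\le1/(128\theta)$. As $\theta\ge1/H$, we obtain

$$\|g\|\le H^2,\qquad \langle g,d_t-d\rangle\ge\Gamma(d_t)-\Gamma(d)-\frac1{64\theta}\quad\text{for all }d\in\mathcal B. \tag{13}$$

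We now show by induction that every stage starts with

$$d^\circ\in\mathcal B,\qquad\Gamma(d^\circ)\le1/\vartheta^2. \tag{14}$$

This holds for the first stage. Consider any stage for which it holds.

*Size of the probes.* The first probe at $d_t$ has $\theta\|x(d_t)-x^*\|\le2\kappa/H\le1$. Suppose the amplitude is raised from $\theta$ to $\theta'$. Then $\langle g,d_t-d^\circ\rangle<1/(\theta\vartheta)$, and (13)–(14) give

$$\Gamma(d_t)\le\frac1{\vartheta^2}+\frac1{\theta\vartheta}+\frac1{64\theta}\le\frac{2+1/64}{\theta\vartheta}.$$

Since $\theta'^2\le2\theta\vartheta$, (12) yields $\theta'^2\|x(d_t)-x^*\|^2\le4(2+1/64)<9$. Every probe therefore satisfies $\theta\|x(d_t)-x^*\|\le3$. By (4),

$$\|(v,\bar d)-z^*\|\le\big\|\big((1-\theta)(\bar x-x^*),\ \bar d-d^*\big)\big\|+3\le4 .$$

The same bound plainly holds for $v=\bar x$.

*The certificate.* We claim that

$$\max_{d\in\mathcal B}\min_t\langle g_t,d_t-d\rangle\le1/64. \tag{15}$$

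Suppose instead that all these inner products exceed $1/64$ at some $d'\in\mathcal B$. Then every $g_t$ is nonzero. Let $s=1/(128H^2)$. By (13), the set $d'+s(\mathcal B-d')$ lies in $\mathcal P_{T+1}$, so $\operatorname{vol}\mathcal P_{T+1}\ge s^m\operatorname{vol}\mathcal B$.

Grünbaum's inequality [18] states that a hyperplane through the centroid of a convex body leaves at most the fraction $1-\exp(-1)<0.64$ of its volume on either side. Thus $\operatorname{vol}\mathcal P_{T+1}\le0.64^T\operatorname{vol}\mathcal B$. Since $T\ge3m\ln(1/s)$, we have $0.64^T<s^m$, a contradiction.

By (15) and the minimax theorem, the weights in [S3a] satisfy

$$\sum_tw_t\langle g_t,d_t-d\rangle\le1/64\quad\text{for all }d\in\mathcal B. \tag{16}$$

*Progress of a stage.* A noisy cut may remove $d^*$. We therefore evaluate (16) at

$$d^\lambda=(1-\lambda)d^*+\lambda d^\circ,\qquad\lambda=\vartheta/16 .$$

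Convexity and (14) give $\Gamma(d^\lambda)\le1/(16\vartheta)$.

Let $t$ be coarse, with final amplitude $\theta$. The test in [S2b], together with (13) at $d^*$, gives

$$\langle g_t,d_t-d^\lambda\rangle\ge\frac{\lambda}{\theta\vartheta}-\frac1{64\theta}=\frac3{64\theta}\ge\frac3{64}.$$

If $t$ is fine, (13) at $d^\lambda$ gives $\langle g_t,d_t-d^\lambda\rangle\ge\Gamma(d_t)-5/(64\vartheta)$. Substituting both bounds into (16), and using $\sum_tw_t=1$ and $\vartheta\le1$, we find

$$\frac1{32}\sum_{t\text{ coarse}}w_t+\sum_{t\text{ fine}}w_t\Big(\Gamma(d_t)-\frac6{64\vartheta}\Big)\le0 .$$

The fine indices must have positive total weight, so [S3a] is well defined. By convexity, the new reference price lies in $\mathcal B$ and satisfies $\Gamma(d^\circ)\le1/(8\vartheta)$.

The next level is at most $\sqrt{8\vartheta}$, so (14) persists. The last stage has $\vartheta=1$ and ends with $\Gamma(d^\circ)\le1/8$. Now (12) gives the second inequality in (6). ∎

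### B. Proof of Theorem 1

The radius in epoch $j$ is $R_j=R_\infty+2^{-j}(R_0-R_\infty)$. It is positive and at least $384\eta$.

Suppose the epoch starts within $R_j$ of $z^{*,jn}$, as it does for $j=0$. By Lemma 1 and Assumption 1,

$$\|(x(d^\circ),d^\circ)-z^{*,(j+1)n}\|\le R_j/2+n\sigma\le R_{j+1}.$$

The projection in [S4] cannot increase the distance to $x^{*,(j+1)n}$. By induction, Lemma 1 applies in every epoch.

Let $jn<k\le(j+1)n$, and let $v$ be dispatched in slot $k$. Since $x^{*,k-1}\in\mathcal Y^{k-1}$,

$$\|z^k-z^{*,k}\|\le\|(v,\bar d)-z^{*,k-1}\|+\sigma\le4R_j+n\sigma .$$

This proves (7), and (3) gives (8). ∎

### C. Proof of Proposition 1

Use the updates

$$d^{k+1}=\Big[\frac{2\kappa d^k+\hat y^k-r^k}{2\kappa+1}\Big]_+,$$

$$u^{k+1}=\arg\min_{x\in\mathcal Y^k}\ f^k(x)+\tfrac12\|x\|^2+\langle2d^{k+1}-d^k,Ax\rangle+\kappa\|x-u^k\|^2 .$$

Let $\Phi^k$ be the saddle-point operator of (1), including the normal cones. It is $1$-strongly monotone, and $0\in\Phi^k(z^{*,k})$. The optimality conditions of the updates read

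$$Q(z^k-z^{k+1})+(0,\ \hat y^k-Au^k-b^k)\in\Phi^k(z^{k+1}),\qquad Q=\begin{bmatrix}2\kappa I&A^{\mathsf T}\\A&2\kappa I\end{bmatrix},$$

where $\kappa I\preceq Q\preceq3\kappa I$.

Write $\|z\|_Q^2=\langle z,Qz\rangle$, $a_k=\|z^k-z^{*,k}\|_Q$, and $\tilde z=z^{k+1}-z^{*,k}$. Strong monotonicity gives $\|\tilde z\|_Q^2+\|\tilde z\|^2\le a_k\|\tilde z\|_Q+e\|\tilde z\|$. Hence

$$a_{k+1}\le\frac{3\kappa}{3\kappa+1}\Big(a_k+\frac e{\sqrt\kappa}\Big)+\sqrt{3\kappa}\,\sigma .$$

Thus $\limsup_k\|z^k-z^{*,k}\|\le\limsup_ka_k/\sqrt\kappa\le3e+\sqrt3(3\kappa+1)\sigma\le3e+7\kappa\sigma$. ∎

### D. Proof of Theorem 2

Set $B=\lceil9\log_2\kappa\rceil$ and $D=6B+7$. Let $L$ be the largest integer such that $K:=2D^L\le\kappa^{1/6}$. Then $L=(1/6+o(1))\ln\kappa/\ln\ln\kappa$. Take $\kappa$ large enough that $L\ge1$.

*A crossing problem.* Define input sets by

$$\mathcal T_0=\mathcal I_0=\{\ast\},\qquad\mathcal T_l=(\mathcal I_{l-1})^D,\qquad\mathcal I_l=[D]\times\mathcal T_{l-1}.$$

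Each input of level $l$ is assigned a nondecreasing integer sequence of length $2D^l$ with entries in $[-D^l,D^l]$. Put $o_i=(2i-1-D)D^{l-1}$.

- The sequence of $\ast$ is $(-1,1)$.
- The sequence of $\xi=(\zeta_1,\dots,\zeta_D)\in\mathcal T_l$ has $D$ blocks. Block $i$ is the sequence of $\zeta_i$ plus $o_i$.
- The sequence of $\zeta=(i,\xi')\in\mathcal I_l$ also has $D$ blocks. Block $i$ is the sequence of $\xi'$ minus $o_i$. Earlier entries equal $-D^l$, and later entries equal $D^l$.

The *crossing* of a pair of inputs is defined by $p(\ast,\ast)=1$ and

$$p(\xi,\zeta)=2(i-1)D^{l-1}+p(\xi',\zeta_i). \tag{17}$$

Let $\alpha$ and $\beta$ be the sequences of $\xi$ and $\zeta$, and let $p^*$ be their crossing. The offsets cancel in block $i$. Induction therefore gives an integer $a$ with $|a|\le D^l$ and

$$(\alpha_{p^*},\alpha_{p^*+1})=(a-1,a+1),\qquad(\beta_{p^*},\beta_{p^*+1})=(-a-1,-a+1). \tag{18}$$

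*Lemma 2:* Two players hold inputs in $\mathcal T_L$ and $\mathcal I_L$. In each of $L-1$ rounds, each announces one of at most $2^B$ messages, determined by its input and the earlier rounds. Then two input pairs have the same transcript, the same input for one player, and different crossings. □

*Proof.* The density of a subset is the fraction of the ambient set that it contains. After $L-l$ rounds, we maintain a transcript and two sets: $\mathcal T\subseteq\mathcal T_l$ of density at least $2^{-B-2}$, and $\mathcal I\subseteq\mathcal I_l$ of density at least $1/2$. Each element of $\mathcal T$ represents a full input of one player, and each element of $\mathcal I$ a full input of the other. Every represented pair produces the transcript, and its crossing is a fixed constant plus the crossing of the level-$l$ pair. For $l=L$, take the full sets.

Suppose $l\ge2$. Restrict $\mathcal T$ to a subset $\mathcal T'$ of density at least $2^{-2B-2}$ on which its holder's next message is constant. Since $\mathcal T'$ lies in the product of its $D$ coordinate projections, at most $2B+2$ of these have density below $1/2$.

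At least $D/3$ of the fibers $\{\xi':(i,\xi')\in\mathcal I\}$ have density at least $1/4$. As $D/3>2B+2$, some index $i$ has both a projection of density at least $1/2$ and a fiber of density at least $1/4$.

Restrict this fiber to the most frequent next message of its holder. The result has density at least $2^{-B-2}$ in $\mathcal T_{l-1}$ and is the new $\mathcal T$. The $i$th projection of $\mathcal T'$ is the new $\mathcal I$, with one completion in $\mathcal T'$ fixed for each element. By (17), the invariant holds with the roles of the players exchanged.

At $l=1$, the set $\mathcal T$ is a singleton and $\mathcal I$ has at least two elements. These give different crossings. ∎

*The dispatch problem.* There are two groups of $K$ DERs. Their scaled active powers are $x_p,x'_p\in[0,U]$ for $p\in[K]$, where $U=L\sigma/4$. Reactive powers are zero. Given level-$L$ inputs with sequences $\alpha$ and $\beta$, the costs are linear with coefficients

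$$c_p=U\Big(3K^2+\sum_{q\le p}(\alpha_q+K/2)\Big),\qquad c'_p=U\Big(K^2+\sum_{q\le p}(\beta_q-K/2)\Big).$$

Each group's costs depend on one input only. Let $\gamma=4LK^2$ and $b^k=0$. For a request $\tau\in[0,U]$, impose

$$\gamma\sum_p(x_p+x'_p)\ge2\gamma\tau,\qquad\gamma\sum_p(x_p-x'_p)\ge0,\qquad\gamma\sum_pp\,(x_p-x'_p)\ge0. \tag{19}$$

The first output serves as the feeder-head power, and the other two as voltages. Any further outputs are constant and measured exactly, and all other limits are switched off. The Frobenius norm gives $\|A\|\le\gamma\sqrt{6K^3}\le10K^{9/2}\le K^6\le\kappa$.

Let $x^h$ have $x_{p^*}=x'_{p^*}=\tau$ and all other entries zero. We show that $x^h$ minimizes $f(x)+\frac12\|x\|^2$ over $\mathcal Y$ subject to (19), and that it has small multipliers.

Put $\pi=U(a+K/2)\in[0,UK]$. Then

$$c_p-\pi p\in[2UK^2,4UK^2],\qquad c'_p+\pi p\in[0,2UK^2].$$

By (18) and monotonicity, both sequences are minimized at $p^*$ and exceed their minima by at least $U$ elsewhere. Let $h$ and $h'$ be these minima plus $\tau$, and set

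$$d^h=\gamma^{-1}\big((h+h')/2,\ (h-h')/2,\ \pi\big)\ge0,$$

padded with zeros for the other constraints.

All constraints in (19) are tight at $x^h$. The partial derivatives of the Lagrangian are $c_p+x_p-h-\pi p$ and $c'_p+x'_p-h'+\pi p$. At $x^h$, they vanish for $p=p^*$ and are at least $U-\tau\ge0$ otherwise. Thus $(x^h,d^h)$ satisfies the optimality conditions. Moreover,

$$\|d^h\|\le\frac U\gamma\sqrt{(3K^2+1)^2+4K^4+K^2}\le\frac{4UK^2}\gamma=\frac\sigma4 .$$

Let $(x^*,d^*)$ be the regularized saddle point. Both multipliers vanish outside the three rows (19), and those rows are tight at $x^h$. Adding the two primal optimality inequalities and using $d^*=[Ax^*-r]_+$ gives

$$\|x^*-x^h\|^2\le\langle d^h-d^*,Ax^*-r\rangle\le\langle d^h,d^*\rangle-\|d^*\|^2 .$$

Consequently,

$$\|(x^*,d^*)-(x^h,0)\|\le\|d^h\|\le\sigma/4. \tag{20}$$

*Time variation.* Start with $\tau=0$ and use cycles of $2L$ slots. Within a cycle, $\tau$ rises in steps of $\sigma/4$, reaches $U$ in slot $L$, and returns to zero in the same steps. New inputs are installed in the first slot of each cycle. Since $x^h=0$ when $\tau=0$, whatever the inputs, (20) bounds every step of the saddle point by $\sqrt2\sigma/4+\sigma/2<\sigma$.

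*Measurements.* A group's contribution to each of the three outputs has magnitude at most $\gamma K^2U=L^2K^4\sigma\le\kappa\sigma$. Round each contribution to the nearest multiple of $\sigma/(3\kappa)$, and report the sum of the two rounded contributions. The error in the six stacked entries has norm at most $\sqrt6\,\sigma/(3\kappa)\le e$. Each group's rounded triple takes at most $(6\kappa^2+2)^3\le\kappa^9\le2^B$ values.

Fix the history before a cycle. The broadcasts in that cycle depend on the new inputs only through the rounded triples. The first $L-1$ slots therefore define a protocol as in Lemma 2, with the groups as players. Each group's setpoints in slot $L$ are determined by its input and this transcript.

Lemma 2 gives two input pairs for which one group uses the same setpoints in slot $L$, although its two parts of $x^h$ are $\sqrt2U$ apart. For one of the pairs, (20) implies

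$$\|u^k-x^{*,k}\|\ge\frac U{\sqrt2}-\frac\sigma4=\Big(\frac1{24\sqrt2}+o(1)\Big)\frac{\sigma\ln\kappa}{\ln\ln\kappa}$$

in that slot. Choose such a pair in each cycle successively. Since $24\sqrt2<40$, the resulting instance satisfies (9) for all sufficiently large $\kappa$. ∎

### E. Proof of Theorem 3

Let $v_0=\min\{\kappa\sigma,\delta_1,\delta_2\}/(2\kappa)$ and $C=e+\kappa v_0$. We construct two instances, indexed by a sign. In both, costs and reactive powers are zero, and the controller receives the same initial data. Set

$$s_k=\pm\kappa v_0\sin(k/\kappa),\qquad\mathcal Y_1^k=\{s_k\},\qquad\mathcal Y_2^k=[-2C,0].$$

Only one output has a limit that is switched on. The constraint is

$$\tfrac\kappa2x_1+x_2-\tfrac\kappa2s_{k-1}\pm\tfrac e{\sqrt2}\le-C .$$

The other outputs are constant and measured exactly. Then $\|A\|^2=2(\kappa^2/4+1)\le\kappa^2$. Since $|s_{k+1}-s_k|\le v_0$, Assumption 3 holds.

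Put $\omega_k=\frac\kappa2(s_k-s_{k-1})\pm e/\sqrt2$, so that $|\omega_k|\le C$. The constraint is feasible, and the saddle point is

$$x_1^{*,k}=s_k,\qquad d^{*,k}=-x_2^{*,k}=(C+\omega_k)/2,$$

with all other multipliers zero. The second differences of $s_k$ have magnitude at most $v_0/\kappa$, so $|\omega_{k+1}-\omega_k|\le v_0/2$. The saddle point therefore moves by at most $v_0\sqrt{1+1/8}\le\sigma$ per slot.

The first DER must use $u_1^k=s_{k-1}$ for $k\ge1$, and we initialize it with $u_1^0=s_{-1}$. Report the measured output as $u_2^k$. The stacked measurement error then has norm $e$. By induction, the aggregator and the second DER see the same history in both instances, so $u_2^k$ is the same in both.

The two values of $x_2^{*,k}$ differ by $|\omega_k|$. With the plus sign,

$$s_k-s_{k-1}=2\kappa v_0\sin\Big(\frac1{2\kappa}\Big)\cos\Big(\frac{k-1/2}\kappa\Big)\ge0.9\,v_0$$

for infinitely many $k$. One of the two instances thus has error at least $e/(2\sqrt2)+0.225\,\kappa v_0$ infinitely often. This implies (10). ∎
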